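# A LOWER RATE OF CONVERGENCE FOR LOCATING A MAXIMUM, FOR ARBITRARY RESPONSE DISTRIBUTIONS AND EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

A strongly concave function on the unit ball of $R^d$, with bounded Hessian and Hölder smoothness $p\ge2$, is observed at $n$ sequentially chosen points. The distribution of each response is determined by the point and the function value there. With no regularity condition on these distributions, we prove that every estimate of the point of maximum has, for some such function, an error of at least
$$c\,\min\{1,\sqrt d\,\omega(cd/n)\}^{(p-1)/p}$$
with probability at least $1-(1-\eta)^d$. Here $\omega$ inverts the squared Hellinger modulus of continuity of the responses, and $c>0$ depends only on $p$ and $\eta\in(0,1)$.

Under a growth condition on the Hellinger distance, the bound is attained up to a factor free of $n$ and $d$. For additive errors with a log-concave density, this requires no knowledge of the density. For any known additive error distribution with a Hölder modulus, the bound is attained up to logarithmic factors in the sample size. For uniform errors the optimal rate is $\min\{1,d^{3/2}/n\}^{(p-1)/p}$.

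## 1. Introduction.

Sequential search for the maximum of a regression function goes back to Kiefer and Wolfowitz (1952). Fabian (1967) reached the rate $n^{-(p-1)/(2p)}$ for functions with bounded $p$th derivatives, $p$ odd. Chen (1988) proved that no design improves on this rate when the response densities are positive, twice differentiable in the function value and suitably dominated. Polyak and Tsybakov (1990) obtained the optimal rate for all real $p\ge2$.

Later work concerns the dimension $d$. Shamir (2013) treated $p=2$. For $p>2$, Akhavan, Chzhen, Pontil and Tsybakov (2024) gave upper and lower bounds that differ by a power of $d$. Zhang et al. (2026) and Loginov et al. (2026) closed this gap for normal errors. In terms of the distance to the maximum, their rate is $\min\{1,d^2/n\}^{(p-1)/(2p)}$.

These lower bounds use a divergence between response distributions that is at most quadratic in the difference of the function values. This excludes uniform, exponential and triangular errors, among others. For fixed $d$, the order in $n$ in such cases can be bounded below by the two-point method [Le Cam (1973), Donoho and Liu (1991)]. The difficulty lies in the dimension. Kullback–Leibler divergences may be infinite, and the hypercube calculation that is sharp for normal errors loses a power of $d$ (Remark 3.2).

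We prove one lower bound for all response distributions, all $n$ and $d$, and all $p\ge2$. It gives Chen's rate and the sharp normal rate as special cases. If the squared Hellinger distance is of order $|s-t|^\alpha$ in the function values $s,t$, with $0<\alpha\le2$, we find that the optimal rate is
$$\min\{1,\ d^{1/2+1/\alpha}n^{-1/\alpha}\}^{(p-1)/p}. \tag{1.1}$$
Thus a small accuracy $\rho$ takes of the order of $d^{1+\alpha/2}\rho^{-\alpha p/(p-1)}$ observations.

Section 2 describes the functions, responses and estimates. The main result is Theorem 3.1. Theorem 4.1 gives the upper bounds, which do require conditions on the responses.

Our test functions use the radial cutoff of Zhang et al. (2026). The new step is a comparison with an experiment in which a few function values are disclosed exactly and the other responses carry no further information. It combines three familiar devices: truncation of likelihood ratios, the Pythagorean accounting of Kaczmarz (1937), and the normality of a normal vector given adaptive linear measurements [see Traub, Wasilkowski and Woźniakowski (1988)].

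The upper bounds use higher-order differences as in Fabian (1967), the Poincaré inequality on the sphere as in Akhavan et al. (2024), and estimation on a net as in Le Cam (1973) and Birgé (1983). Combining sample quantiles with estimated weights goes back at least to Sacks (1975). Compton and Valiant (2025) study when Hellinger rates can be attained for a single location parameter. We claim no priority for the one-dimensional estimates used below.

## 2. Assumptions.

Write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $R^d$ and $\|\cdot\|$ for the operator norm of a multilinear form. Put $\Theta=[-2,2]$.

**CONDITION 2.1.** The number $p\ge2$ is real, and $m$ is the largest integer smaller than $p$. The family $F$ consists of all $f:B\to\Theta$ with $\max(m,2)$ continuous derivatives such that the eigenvalues of $-D^2f$ lie in $[1,3]$,
$$\|D^mf(x)-D^mf(y)\|\le3|x-y|^{p-m}\qquad(x,y\in B),$$
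and the point of maximum $\chi(f)$ satisfies $|\chi(f)|\le1/2$.

**REMARK 2.2.** Fix an infinitely differentiable $\zeta:R\to[0,1]$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$. Put $\Psi(z)=z\zeta(|z|^2)$, so that $|\Psi|\le1$. For $0<h\le1$, $\varepsilon>0$ and $\theta\in R^d$ define
$$f_\theta(x)=-|x|^2+\varepsilon\langle\theta,\Psi(x/h)\rangle. \tag{2.1}$$

On $B$ the first two derivatives of $|z|^2$ have norm at most 2, and the others vanish. Hence, for unit vectors $v$, the derivatives of $\langle v,\Psi\rangle$ up to order $m+1$ have norm at most some $C_p\ge1$ that does not depend on $d$. Put $c_0=1/(2C_p)$.

If $\varepsilon|\theta|\le c_0h^p$, then the last term of (2.1), its Hessian and the $(p-m)$-Hölder constant of its $m$th derivative are all bounded by 1. The point $\varepsilon\theta/(2h)$ has norm at most $h/4$, so it is stationary for $f_\theta$. Therefore
$$f_\theta\in F,\qquad\chi(f_\theta)=\varepsilon\theta/(2h)\qquad\text{if }\varepsilon|\theta|\le c_0h^p. \tag{2.2}$$

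**DEFINITION 2.3.** A *response model* is a Markov kernel $(x,t)\mapsto G_{x,t}$ from $B\times\Theta$ to $R$. It need not be dominated. The errors are *additive* if $G_{x,t}$ is the translate by $t$ of a fixed distribution. With $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, put
$$\varphi(u)=\sup\{H^2(G_{x,s},G_{x,t}):x\in B,\ s,t\in\Theta,\ |s-t|\le u\},$$
$$\omega(\delta)=\sup\{u\in[0,4]:\varphi(u)\le\delta\},$$
$$\kappa_n(c)=\min\{1,\sqrt d\,\omega(cd/n)\}^{(p-1)/p},\qquad\kappa_n=\kappa_n(1).$$
The function $\sqrt\varphi$ is nondecreasing and, by the triangle inequality, subadditive.

**DEFINITION 2.4.** An *estimate* $T$ based on $n$ observations uses an auxiliary random variable $U$ whose distribution does not depend on $f$. Each design point $X_i\in B$ is a measurable function of $U,Y_1,\dots,Y_{i-1}$. Given these variables, $Y_i$ has distribution $G_{X_i,f(X_i)}$. The output $T_n\in R^d$ is a measurable function of $U,Y_1,\dots,Y_n$. Unless stated otherwise, these rules may depend on $n,d,p$ and $G$. Probabilities are written $P_{T,f}$.

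The next condition is not used in the lower bound.

**CONDITION 2.5.** There are $A\ge1$ and $\alpha>0$ such that, for all $x,s,t$ and $0<u\le u'\le4$,
$$H^2(G_{x,s},G_{x,t})\ge\varphi(|s-t|)/A,\qquad\varphi(u)\le A(u/u')^\alpha\varphi(u'). \tag{2.3}$$

**REMARK 2.6.** Condition 2.5 gives $\varphi(0+)=0$, so $\varphi$ is continuous by subadditivity of $\sqrt\varphi$. Since $\omega(1)=4$, it also gives, for $\delta>0$ and $0<c\le1$,
$$\omega(c\delta)\ge(c/A)^{1/\alpha}\omega(\delta),\qquad\omega(c)\ge4(c/A)^{1/\alpha}. \tag{2.4}$$

The condition holds whenever $H^2(G_{x,s},G_{x,t})$ lies between two positive multiples of $|s-t|^\alpha$. For additive errors, this is so with $\alpha=2$ if the Fisher information is finite, and with $\alpha=1$ for uniform and exponential errors. For gamma errors with shape less than 2, $\alpha$ equals the shape. See Ibragimov and Has'minskii (1981).

The condition also holds for additive errors with a log-concave density $g\le K$. Indeed, $\int\sqrt{g(y)g(y-u)}\,dy$ is even in $u$, equals 1 at 0, and is log-concave by Prékopa's theorem. It therefore equals $1-\varphi(u)$ on $[0,4]$. With $\lambda=u'/u$,
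$$\varphi(u')\ge1-(1-\varphi(u))^\lambda\ge\tfrac12\min\{1,\lambda\varphi(u)\}.$$
Since $g$ is unimodal and $H^2$ is at most the total variation distance, $\varphi(u)\le Ku$. Hence $\lambda\varphi(u)\le4K$, and (2.3) holds with $\alpha=1$ and $A=\max(2,8K)$.

## 3. The results.

**THEOREM 3.1.** *Assume Condition* 2.1. *There is a $c_p>0$, depending only on $p$, with the following property. Let $\eta\in(0,1)$ and $c=c_p(1-\eta)^2$. For every response model, all $n$ and $d$, and every estimate $T$,*
$$\sup_{f\in F}P_{T,f}\{|T_n-\chi(f)|\ge c\,\kappa_n(c)\}\ge1-(1-\eta)^d. \tag{3.1}$$

**PROOF.** Put
$$\rho=e^{-10}(1-\eta)^2,\qquad c=c_0\rho/36,\qquad\beta=\rho d/n.$$
We may assume $\omega(cd/n)>0$. In (2.1) take
$$h^p=\min\{1,\sqrt d\,\omega(cd/n)\},\qquad\varepsilon=c_0h^p/\sqrt{2d}.$$
Then $\varepsilon<\omega(cd/n)$, so
$$\varphi(\varepsilon)\le\beta/36. \tag{3.2}$$
For $t\notin\Theta$ define $G_{x,t}$ by replacing $t$ with the nearest point of $\Theta$. This does not increase the modulus $\varphi$.

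Let $\theta$ be standard normal in $R^d$ and independent of $U$, and let the responses be generated by $f_\theta$. Call the joint distribution $P$. Define
$$E=\{|\theta|^2\le2d\},\qquad S=\{|2hT_n/\varepsilon-\theta|\le\rho\sqrt d\}.$$
Then $P(E)\ge1/2$. On $E$, (2.2) applies, and $|T_n-\chi(f_\theta)|<c\kappa_n(c)=ch^{p-1}$ implies $S$. It is therefore enough to prove
$$P(S\mid E)\le(e^{10}\rho)^{d/2}. \tag{3.3}$$
Suppose for now that $\beta\le1/2$.

*Marking the observations.* We shall mark some observations at random as the experiment proceeds. Put $v_i=\Psi(X_i/h)$. Let $V_i$ be the span of the $v_l$ with $l\le i$ and $l$ marked, and let $w_i$ be the orthogonal projection of $\theta$ on $V_i$. Thus $w_0=0$. Define
$$s_i=\langle\theta-w_{i-1},v_i\rangle,\qquad r_i=\min\{1,\beta(1+s_i^2)\}.$$
Let $G_i$ and $G_i^0$ be the response distributions at $X_i$ for the functions $f_\theta$ and $f_{w_{i-1}}$. The two function values differ by $\varepsilon s_i$. By (3.2) and subadditivity,
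$$H_i^2:=H^2(G_i,G_i^0)\le(1+|s_i|)^2\varphi(\varepsilon)\le\beta(1+s_i^2)/18. \tag{3.4}$$

We claim that there is a measure $M_i\le G_i$ with
$$M_i(R)=1-r_i,\qquad M_i\ll G_i^0,\qquad\int(dM_i/dG_i^0)^2\,dG_i^0\le1. \tag{3.5}$$
If $r_i=1$, take $M_i=0$. Otherwise $18H_i^2\le r_i$ by (3.4). Let $g,g_0$ be the densities of $G_i,G_i^0$ with respect to their sum. Put $g_1=\min(g,4g_0)$ and $\tau=1-\int g_1$. The inequality $z^2-4\le\frac43(z-1)^2$ gives $\tau\le3H_i^2\le r_i$. Also $(g_1-g_0)^2\le9g_0(\sqrt g-\sqrt{g_0})^2$, so
$$\int g_1^2/g_0\le18H_i^2+1-2\tau\le r_i+(1-\tau)^2.$$
Let $M_i$ have density $g_1(1-r_i)/(1-\tau)$. The integral in (3.5) is then at most $r_i+(1-r_i)^2\le1$, which proves the claim. Radon–Nikodym derivatives of kernels on $R$ have jointly measurable versions, so the construction is measurable.

After $Y_i$ is drawn, mark it with probability $1-(dM_i/dG_i)(Y_i)$. This enlarges $P$ without changing the distribution of the original variables. Given $\theta$ and the past, observation $i$ is marked with probability $r_i$, and in that case it has distribution
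$$\nu_i=(G_i-M_i)/r_i.$$
The unmarked outcomes are described by the measure $M_i$.

If $i$ is marked, then $\langle\theta,v_i\rangle=\langle w_i,v_i\rangle$. Consequently $\nu_i$ is determined by $X_i,w_{i-1},w_i$. Moreover, since $|v_i|\le1$,
$$|w_i|^2-|w_{i-1}|^2=|w_i-w_{i-1}|^2\ge s_i^2\qquad\text{for marked }i. \tag{3.6}$$

*A second experiment.* Define $Q$ using the same distribution of $(\theta,U)$ and the same design rules. Under $Q$, each observation is marked with probability $\beta$, independently of $\theta$ and the past. A marked response is drawn from $\nu_i$ and an unmarked one from $G_i^0$. Then $dP/dQ=L=\prod_{i\le n}L_i$, where
$$L_i=\frac{r_i}{\beta}\quad\text{if }i\text{ is marked},\qquad L_i=\frac1{1-\beta}\frac{dM_i}{dG_i^0}(Y_i)\quad\text{otherwise}.$$
By (3.5) and (3.6),
$$E_Q\big[L_i^2e^{-2(|w_i|^2-|w_{i-1}|^2)}\,\big|\,\theta,\text{ past}\big]\le\frac1{1-\beta}+\beta(1+s_i^2)^2e^{-2s_i^2}\le1+3\beta.$$
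Successive conditioning gives $E_Q[L^2e^{-2|w_n|^2}]\le e^{3\beta n}\le e^{3d}$. On $E$ we have $|w_n|^2\le2d$. Hence
$$E_Q[L^21_E]\le e^{7d}. \tag{3.7}$$

*The chance of success under $Q$.* Let $\mathscr R_i$ be generated by $U$ and by the responses, marks and vectors $w_l$ up to time $i$. Under $Q$, given $\mathscr R_i$, the vector $\theta-w_i$ is standard normal on $V_i^\perp$.

This follows by induction. The point $X_i$ is $\mathscr R_{i-1}$-measurable. Given $\mathscr R_{i-1}$, neither the mark nor an unmarked response depends on $\theta$. A marked step discloses the component of $\theta$ in $V_i\cap V_{i-1}^\perp$, which is independent of its component in $V_i^\perp$. The distribution $\nu_i$ of the response then involves only disclosed quantities.

Let $k=\dim V_n$. We have
$$1_S\le e^{d/2}\exp\{-|2hT_n/\varepsilon-\theta|^2/(2\rho^2)\}.$$
Project the vector in the exponent on $V_n^\perp$, and bound the normal density there by $(2\pi)^{-(d-k)/2}$. This gives
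$$Q(S\mid\mathscr R_n)\le e^{d/2}\rho^{d-k}. \tag{3.8}$$
Now $k$ is at most the number of marks, which is binomial $(n,\beta)$ under $Q$. Thus $E_Q\rho^{-k}\le(1+\beta/\rho)^n\le e^d$, and $Q(S)\le e^{3d/2}\rho^d$. By (3.7) and the Schwarz inequality,
$$P(S\mid E)\le2\big(e^{17d/2}\rho^d\big)^{1/2}\le(e^{10}\rho)^{d/2}.$$

Finally, if $\beta>1/2$, mark every observation. The argument for (3.8) then applies to $P$ itself. Since $k\le n<2\rho d$, we have $\rho^{-k}\le e^d$, and (3.3) follows again. □

**REMARK 3.2.** Chen's Condition 2.3 bounds the Fisher information by a constant $K$. It therefore implies $\varphi(u)\le Ku^2/8$. Under this inequality alone, (3.1) gives the lower rate $\min\{1,d^2/n\}^{(p-1)/(2p)}$.

For $d=1$ this is the conclusion of Chen's Theorem 3.1 for the family $F$. (The infimum over $f$ printed there is to be read as a supremum, as its proof shows.) For normal errors it is the rate of Zhang et al. (2026) and Loginov et al. (2026), now with a probability of success exponentially small in $d$.

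To see what the hypercube calculation loses, let $\varphi(u)$ be of order $u^\alpha$ and let $\theta\in\{-1,1\}^d$. Averaged over the $d$ changes of one sign, the squared Hellinger distance at a design point can be of order $\varepsilon^\alpha d^{-\alpha/2}$. That calculation thus permits $\varepsilon$ of order $d^{1/2}n^{-1/\alpha}$. The proof above permits $d^{1/\alpha}n^{-1/\alpha}$, which is larger for every $\alpha<2$.

**REMARK 3.3.** The proof uses the design points only through $|v_i|\le1$. The ball $B$ can therefore be replaced by a larger convex domain, including $R^d$. One then takes for $\Theta$ a closed interval containing the values of the functions in (2.2), and computes $\varphi$ over the enlarged sets.

## 4. Attainment of the bound.

**THEOREM 4.1.** *Assume Condition* 2.1. *For all $n$ and $d$ the following hold.*

(a) *Under Condition* 2.5 *there is an estimate $T$ such that*
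$$\sup_{f\in F}P_{T,f}\{|T_n-\chi(f)|>C\kappa_n\}\le e^{-d}, \tag{4.1}$$
*where $C$ depends only on $p,A,\alpha$.*

(b) *There is an estimate, depending only on $n,d,p$, that satisfies* (4.1) *for all additive errors with a log-concave density $g$. Here $C$ depends only on $p$ and an upper bound for $g$.*

(c) *Let the errors be additive, with a known distribution satisfying $\varphi(u)\le Au^\alpha$ for some $A\ge1$ and $\alpha>0$. Then some estimate satisfies* (4.1) *with $\kappa_n$ replaced by $\kappa_n(C(1+\log n)^6)$. Here $C$ depends only on $p,A,\alpha$.*

By (2.4), $\kappa_n(c)$ is of the same order as $\kappa_n$ in cases (a) and (b). Hence $\kappa_n$ is the optimal rate there, jointly in $n$ and $d$. In particular, this proves (1.1). Case (c) includes every error density of bounded variation. No claim is made about computing time.

Below, $C$ and $c$ denote positive constants that may change from line to line and never depend on $n$, $d$ or $f$. We begin with two lemmas.

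**LEMMA 4.2.** *Let $\sigma>0$ and an integer $k_0\ge1$ be given. Suppose that, for each $k\le k_0$ and $|x|\le1/2$, a procedure draws $v$ uniformly from the unit sphere, takes $N_k$ observations and returns a number $Z$ with*
$$P\{|Z-\langle\nabla f(x),v\rangle|\le(3/2)^k\sigma/\sqrt d\}\ge9/10. \tag{4.2}$$
*Then an estimate using at most $C_0d\sum_{k\le k_0}kN_k$ observations has error at most $24\sigma+2^{-k_0}$, with probability at least $1-e^{-d}/2$. The constant $C_0$ is absolute.*

**PROOF.** Fix $x$ and $k$, and put $\sigma_k=(3/2)^k\sigma$. Obtain $M=C_0dk$ independent pairs $(v_i,Z_i)$. Choose $b\in R^d$ to satisfy as many as possible of the inequalities $|Z_i-\langle b,v_i\rangle|\le\sigma_k/\sqrt d$. By Hoeffding's inequality, $\nabla f(x)$ satisfies at least $4M/5$ of them, except with probability $e^{-cM}$. Then so does $b$.

For each unit vector $y$, the set $\{v:|\langle y,v\rangle|\ge1/(4\sqrt d)\}$ has probability at least $3/4$. These sets are unions of two half-spaces, so their Vapnik–Chervonenkis dimension is at most $Cd$. For large $C_0$, the inequality of Vapnik and Chervonenkis (1971) shows that each of them contains at least half of the $v_i$, except with probability $e^{-cM}$.

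When both events occur, some index $i$ satisfies
$$|b-\nabla f(x)|/(4\sqrt d)\le|\langle b-\nabla f(x),v_i\rangle|\le2\sigma_k/\sqrt d.$$
Thus, for a large integer $C_0$, we have $|b-\nabla f(x)|\le8\sigma_k$ except with probability $e^{-d}2^{-k-1}$.

Start at $x=0$. For $k=k_0,k_0-1,\dots,1$, compute $b$ and replace $x$ by the projection of $x+b/2$ on the ball of radius $1/2$. By Condition 2.1, the map $x\mapsto x+\nabla f(x)/2$ fixes $\chi(f)$ and has Lipschitz constant at most $1/2$. If all steps succeed, the final error is at most $2^{-k_0}+\sum_k2^{-k}8\sigma_k\le2^{-k_0}+24\sigma$. □

To verify (4.2) we use the differences
$$z_t(v)=f(x+tv)-f(x-tv)=\pi_v(t)+R_t(v),\qquad0<t\le1/2.$$
Here $\pi_v$ is the contribution of the Taylor polynomial of $f$ of degree $m$ at $x$. Thus $\pi_v(0)=0$ and $\pi_v'(0)=2\langle\nabla f(x),v\rangle$.

The Taylor remainder at $x+y$ has gradient of norm at most $3|y|^{p-1}$. So $R_t$ is odd and has Lipschitz constant at most $6t^p$ on $B$. By the Poincaré inequality, a function with Lipschitz constant 1 has variance at most $1/(d-1)$ on the unit sphere. Hence, for uniform $v$,
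$$ER_t(v)^2\le72\,t^{2p}/d. \tag{4.3}$$
For $d=1$ this follows from $R_t(0)=0$.

Interpolation provides numbers $a_l,b_l$, depending only on $m$, such that every polynomial $\pi$ of degree at most $m$ with $\pi(0)=0$ satisfies
$$\tfrac12t\pi'(0)=\sum_{l=1}^ma_l\pi(2^{-l}t),\qquad\pi(t)=\sum_{l=1}^mb_l\pi(2^{-l}t). \tag{4.4}$$

**LEMMA 4.3.** *Let $N\ge4$ be a power of* 2, *and let $r>0$ and $\Lambda\ge2$ be given. Suppose that, for each integer $j\ge0$ with $2^{-j}N\ge4$, any difference $f(x)-f(x')$ can be estimated within $\Lambda^jr$, with probability at least $3/4$, from $2^{-j}N$ observations at each point. Then an estimate using at most $C_1dN$ observations has error at most*
$$C_1\min\{1,\sqrt d\,r\}^{(p-1)/p}+2^{-\sqrt N},$$
*with probability at least $1-e^{-d}/2$. The constant $C_1$ depends only on $p$ and $\Lambda$.*

**PROOF.** If $\sqrt d\,r>1$, output 0. Otherwise put $h^p=\sqrt d\,r$ and $k_0=\lceil\sqrt N\rceil$. For each $k$ use the largest $j$ with $\Lambda^j\le(3/2)^k$ and $2^{-j}N\ge4$.

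Medians of a number of repetitions depending only on $m$ give estimates $\hat z_l$ of $z_{2^{-l}h}(v)$, $1\le l\le m$. With probability at least $19/20$, all have error at most $(3/2)^kr$. By (4.3), (4.4) and Chebyshev's inequality, $Z=h^{-1}\sum a_l\hat z_l$ satisfies (4.2) with $\sigma=Ch^{p-1}$. Since $N_k\le C(N2^{-ck}+1)$, we have $\sum_{k\le k_0}kN_k\le CN$. Apply Lemma 4.2. □

Parts (a) and (c) use the following estimate of $t=f(x)$ from $N$ observations at $x$. Let $\hat t$ maximize the likelihood over the points $-2,-2+u,-2+2u,\dots$ of $\Theta$, and let $t'$ be such a point within $u$ of $t$. For any set $W$ of grid points,
$$P\{\hat t\in W\}\le\sqrt{2N\varphi(u)}+\sum_{s\in W}\exp\{-NH^2(G_{x,s},G_{x,t'})\}. \tag{4.5}$$
The first term bounds the total variation distance between the samples under $t$ and $t'$. The others come from Markov's inequality, under $t'$, for the square roots of the likelihood ratios.

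**PROOF OF THEOREM 4.1(a).** Take $u=\omega(1/(512N))$, which is positive by (2.4). If $u=4$, then $|\hat t-t|\le u$ automatically. Otherwise $\varphi(u)=1/(512N)$ by continuity, and the first term of (4.5) is $1/16$. By (2.3), the term with $s=t'+iu$ is at most $\exp\{-|i|^\alpha/(512A^2)\}$. These bounds are summable. Hence, for every $N$,
$$P\{|\hat t-t|\le C\omega(1/N)\}\ge7/8.$$
By (2.4), Lemma 4.3 applies with $r=C\omega(1/N)$ and $\Lambda=\max\{2,(2A)^{1/\alpha}\}$.

If $n<4C_1d$, then $\kappa_n\ge c$ by (2.4), and the output 0 suffices. Otherwise let $N$ be the largest power of 2 with $C_1dN\le n$. Again by (2.4), $\omega(1/N)\le C\omega(d/n)$ and $\kappa_n\ge cN^{-1/\alpha}$. Thus both terms in Lemma 4.3 are at most $C\kappa_n$. □

**PROOF OF THEOREM 4.1(b).** Let $\Gamma$ be the distribution function of the errors. For $0<s<1$ put $J_1(s)=g(\Gamma^{-1}(s))$ and $J_2(s)=J_1(1-s)$. Both are positive and concave, because $J_1'\circ\Gamma=g'/g$ is nonincreasing [cf. Bobkov (1996)]. So either function $J$ satisfies
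$$J(y)\ge J(s)\min\Big\{\frac ys,\frac{1-y}{1-s}\Big\},\qquad|J'(s)|\le\frac{J(s)}{\min(s,1-s)}. \tag{4.6}$$
In particular, $J(y)\le2J(s)$ for $y\le s\le1/2$. For $N\ge4$ a power of 2, put
$$\mathscr S_N=\{\tfrac12,\tfrac14,\dots,\tfrac1N\},\qquad I_N=\sum_{j=1}^2\sum_{s\in\mathscr S_N}\frac{J_j(s)^2}s,\qquad r_N=(NI_N)^{-1/2}.$$
Then $I_{2N}\le9I_N$, so $r_N\le5r_{2N}$. Until the last paragraph of this proof, all constants are absolute.

*Comparison with $\omega$.* Let $\psi(s)=\min\{1,Ns,N(1-s)\}$ and $\xi=\sqrt g\,\psi(\Gamma)$. Then $\int(\sqrt g-\xi)^2\le2/N$. The function $\xi$ is continuous on $R$ and locally Lipschitz inside the support of $g$. By (4.6),
$$\int\xi'^2=\int_0^1\big(\tfrac12J_1'\psi+J_1\psi'\big)^2\le C\sum_{j=1}^2\int_0^{1/2}\frac{J_j(s)^2\,ds}{\max(s,1/N)^2}\le CI_N.$$
Hence $\varphi(u)\le C(1/N+u^2I_N)$, and
$$\min\{r_N,4\}\le\omega(C/N). \tag{4.7}$$

*Estimating differences.* Suppose that numbers $\hat J_j(s)$, $s\in\mathscr S_N$, lie within an absolute factor of $J_j(s)$. Define $\hat I_N$ from them, and put $\lambda_{js}=\hat J_j(s)^2/(s\hat I_N)$. These weights sum to 1. Among $N$ responses at $x$, let $W_{1s}$ be the $(Ns)$th smallest and $W_{2s}$ the $(Ns)$th largest. Put $\hat t=\sum\lambda_{js}W_{js}$. The distribution of $\hat t-f(x)$ does not depend on $x$. We show that
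$$\operatorname{Var}\hat t\le Cr_N^2. \tag{4.8}$$

It is enough to treat the terms with $j=1$, since the others follow by reflection. As in Boucheron and Thomas (2012), we use Rényi's representation of uniform order statistics,
$$U_{(i)}=\exp\Big(-\sum_{l=i}^N\mathcal E_l/l\Big),$$
with independent standard exponential $\mathcal E_l$. The variance of a function of these variables is at most 4 times the mean of its squared gradient [Bobkov and Ledoux (1997)]. Write $W_{1s}=f(x)+\Gamma^{-1}(U_{(Ns)})$ and $\Delta_s=U_{(Ns)}/J_1(U_{(Ns)})$. Since $\sum_{l\ge i}l^{-2}\le2/i$,
$$\operatorname{Var}\sum_s\lambda_{1s}W_{1s}\le8E\sum_{s,s'}\frac{\lambda_{1s}\lambda_{1s'}\Delta_s\Delta_{s'}}{N\max(s,s')}\le C\sum_s\frac{\lambda_{1s}^2E\Delta_s^2}{Ns}.$$
The last step holds because the matrix $\sqrt{ss'}/\max(s,s')$ on $\mathscr S_N$ has bounded row sums.

With $i=Ns$, (4.6) gives $J_1(s)\Delta_s\le s+U_{(i)}/(1-U_{(i)})$. Also
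$$E\Big(\frac{U_{(i)}}{1-U_{(i)}}\Big)^2=\frac{i(i+1)}{(N-i)(N-i-1)}\le16s^2.$$
Thus $E\Delta_s^2\le Cs^2/J_1(s)^2$. Substituting the weights proves (4.8).

The difference of two such statistics is unbiased for $f(x)-f(x')$. The same construction works for each sample size $2^{-j}N\ge4$. By Chebyshev's inequality, the hypothesis of Lemma 4.3 holds with $\Lambda=5$ and the computable value $r=C(N\hat I_N)^{-1/2}$.

*Estimating the weights.* Take $n_0=\lfloor n/2\rfloor$ preliminary observations at 0, and let $\hat q(s)$ be the $\lceil n_0s\rceil$th smallest. Put $\hat J_1(s)=s/(\hat q(s)-\hat q(s/2))$. Define $\hat J_2$ in the same way from the negatives of the observations.

By Chernoff's bounds, $\Gamma(\hat q(s)-f(0))\in[0.9s,1.1s]$ except with probability $2e^{-cn_0s}$. If $n\ge C_2dN$ with $C_2$ large, these events and their reflected versions hold for all $s\in\mathscr S_{2N}$, except with probability $e^{-d}/2$. Then $\hat q(s)-\hat q(s/2)$ is the integral of $1/J_1$ over a subinterval of $[0.45s,1.1s]$ of length at least $0.35s$. By (4.6), $\hat J_1(s)$ is within an absolute factor of $J_1(s)$, and likewise for $\hat J_2$.

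Take also $C_2\ge2C_1$. If $n<4C_2d$, output 0. Otherwise let $N$ be the largest power of 2 with $C_2dN\le n$, and apply Lemma 4.3 conditionally on the preliminary observations. This estimate does not use $g$. By Remark 2.6, (2.4) is available, and with (4.7) it yields (4.1) as in part (a). □

**PROOF OF THEOREM 4.1(c).** Let $H(t)$ be the Hellinger distance between the error distribution and its translate by $t$. The function $H$ is even, subadditive and continuous, but it need not be monotone. Put
$$\ell=1+\log n,\quad\delta=C_3\ell^6d/n,\quad N=\lfloor n/(C_4\ell^3d)\rfloor,\quad u_0=(An^3)^{-1/\alpha},\quad\varepsilon_0=\omega(\delta).$$
We shall take $C_4$ large and then $C_3/C_4$ large. The constants $C$ below depend on neither.

If $\sqrt d\,\varepsilon_0\ge1$, output 0. Otherwise $\varphi(\varepsilon_0)=\delta\le1$ by continuity. It follows that $n\ge C_3\ell^6d$, $u_0\le\varepsilon_0$ and $N\delta\ge C_3\ell^3/(2C_4)$.

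Apply (4.5) with $u=u_0$. The grid has at most $e^{C\ell}$ points, and $\varphi(u_0)\le n^{-3}$. By subadditivity, $N$ observations at each of $x,x'$ give an estimate $\hat z$ of $z=f(x)-f(x')$ with
$$P\{H(\hat z-z)>\gamma\}\le4/n,\qquad\gamma=(C\ell/N)^{1/2}. \tag{4.9}$$

Fix an integer $q\ge2+4\sum|b_l|$. We claim that some $\varepsilon\in[u_0,\varepsilon_0]$ satisfies
$$H(t)>2\gamma\qquad\text{for }\varepsilon/q\le|t|\le\varepsilon. \tag{4.10}$$
Otherwise, for each such $\varepsilon$, there is a $t_*\in[\varepsilon/q,\varepsilon]$ with $H(t_*)\le2\gamma$. Every point of $[0,\varepsilon]$ is within $\varepsilon/2$ of one of $0,t_*,\dots,qt_*$. Hence $\sqrt{\varphi(\varepsilon)}\le\sqrt{\varphi(\varepsilon/2)}+2q\gamma$. At most $C\ell$ halvings lead from $\varepsilon_0$ to a value below $u_0$. So $\sqrt\delta\le n^{-3/2}+C\ell\gamma$, which gives $N\delta\le C\ell^3$. This is false for large $C_3/C_4$, and the claim follows.

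Put $h^p=c_1\sqrt d\,\varepsilon$ and $t_i=2^{-i}h$. For a small enough $c_1\le1$ depending only on $p$, (4.3) shows that, with probability at least $19/20$,
$$|R_{t_i}(v)|\le\varepsilon/q\qquad\text{for all }i\ge1. \tag{4.11}$$
Condition 2.1 gives $|z_t(v)|\le9t$. So there is a known $i_0\le C\ell$ with $|z_{t_i}(v)|\le\varepsilon/q$ for $i>i_0$. Put $\tilde z_i=0$ for these $i$.

For $i=i_0,\dots,1$ in turn, obtain an estimate $\hat z_i$ of $z_{t_i}(v)$ as in (4.9). Let $\tilde z_i$ minimize $H(z-\hat z_i)$ over the interval
$$\Big|z-\sum_{l=1}^mb_l\tilde z_{i+l}\Big|\le\varepsilon/2.$$
Since $4i_0/n\le1/20$, with probability at least $9/10$ we have both (4.11) and $H(\hat z_i-z_{t_i}(v))\le\gamma$ for all $i\le i_0$.

On this event, $|\tilde z_i-z_{t_i}(v)|\le\varepsilon/q$ for all $i\ge1$, by downward induction. Indeed, (4.4), (4.11) and the induction hypothesis put $z_{t_i}(v)$ within $(1+2\sum|b_l|)\varepsilon/q\le\varepsilon/2$ of the center of the interval. Therefore $|\tilde z_i-z_{t_i}(v)|\le\varepsilon$ and $H(\tilde z_i-z_{t_i}(v))\le2\gamma$. Now (4.10) completes the induction step.

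It follows that $Z=h^{-1}\sum a_l\tilde z_l$ satisfies (4.2) with $\sigma=Ch^{p-1}$ and $N_k=2i_0N$. Apply Lemma 4.2 with $k_0=\lceil\log_2(1/u_0)\rceil\le C\ell$. The number of observations is at most $Cd\ell^3N$, which is at most $n$ for large $C_4$. With probability at least $1-e^{-d}$, the error is at most
$$Ch^{p-1}+u_0\le C(\sqrt d\,\varepsilon_0)^{(p-1)/p}=C\kappa_n(C_3\ell^6).\qquad\square$$
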